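# Online reinforcement learning across unknown discontinuities: finitely many mistakes for typical piecewise contracting systems and a square-root law for typical piecewise affine systems

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies online control of deterministic systems that have finitely many actions and switch between finitely many unknown pieces at unknown thresholds. There is no noise, no reset and no label of the active piece. First, let the pieces be contractions, possibly nonlinear, with Lipschitz rewards and switching functions, and let the thresholds be randomly perturbed once. With high probability, a data-based algorithm of sufficiently fine resolution then makes only finitely many $\varepsilon$-mistakes from every initial state. For fixed dimension and system constants, the bound is polynomial. Second, let the pieces and switching functions be affine on a bounded state space, with Lipschitz rewards and no stability assumption. For almost every value of the thresholds and of a common gain, another algorithm makes $O(\sqrt T\ln T)$ $\varepsilon$-mistakes in $T$ steps. Three examples prove that the exponent $1/2$ is optimal, and that linearly many mistakes can be unavoidable when the hypotheses are relaxed.

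**Keywords** Reinforcement learning · Probably approximately correct · Discontinuous systems · Piecewise contractions

## 1 Introduction

An online reinforcement learning (RL) algorithm is probably approximately correct (PAC) if it behaves near-optimally at all but a bounded number of steps. For continuous states, such bounds were obtained by Kakade et al. [1] and by Pazis and Parr [2], and for deterministic systems by Bernstein and Shimkin [3]. Zhu and Zhao [4] proposed kd-CPAC, which works from stored samples without using system parameters, with the aim of handling arbitrary control problems. Regret bounds for deterministic systems are known under Lipschitz continuity [5] or a finite eluder dimension [6].

These results do not cover a jump at an unknown location. Yet such jumps arise from failure boundaries, relays, impacts and dry friction, and two of the three benchmarks in [4] contain them. The difficulty is that an unknown threshold cannot be learned from a sequence of points that bisects it [7]. Block et al. [8, 9] avoid this obstacle for piecewise systems by assuming fresh randomness at every step. A deterministic system has none, and it can perform the bisection by itself. We are not aware of a published mistake bound for the control of such systems without noise.

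In this paper, we show that one perturbation of the system, as in smoothed analysis [10], can replace persistent noise. There are three contributions.

1. For contracting pieces, the PAC principle survives discontinuities. Only the thresholds are perturbed. The pieces need not be affine, smooth or injective.
2. For affine pieces, stable or not, $O(\sqrt T\ln T)$ mistakes suffice for almost every value of the thresholds and of one common gain.
3. In the second setting the exponent $1/2$ is optimal, so the PAC principle fails there. In the first, allowing Lipschitz constant one already permits linearly many mistakes.

The first result is related to the asymptotic periodicity of typical piecewise contractions. That property is known for planar and interval families [11, 12], and in higher dimensions under additional hypotheses on the maps or partitions [13, 14]. From this literature we take the idea that few itineraries produce a small attractor, which a typical boundary misses. Our new step is an entropy inequality that bounds the number of itineraries for arbitrary contractions. Its mechanism is related to Jacobs' ergodic decomposition of entropy [15] and to the converse bound for priority encoding [16].

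The second result uses a quantitative general-position argument; qualitative arguments of this kind appear in [17]. Its algorithm combines weighted majority [18], "don't know" answers [19], the random tests of apple tasting [20, 21] and chaining [22]. The square-root lower bound embeds the apple-tasting argument in one fixed system.

Section 2 gives the model, and Sect. 3 describes the stored information. Section 4 states the algorithms and results. The upper bounds are proved in Sect. 5 and the lower bounds in Sect. 6. Section 7 concludes.

## 2 Formulation of online reinforcement learning

Consider a deterministic system $(S,A,R,F)$ with $K=|A|\ge2$ actions and discount factor $0<\gamma<1$. It is built from

- *pieces* $(f_i,r_i)$, $1\le i\le m$, where $m\ge2$ and $0\le r_i\le1$;
- *switching functions* $g_j$ with *thresholds* $\theta_j$, $1\le j\le q$;
- a table $\iota:A\times\{0,1\}^q\to\{1,\dots,m\}$.

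The transition and reward are

$$F(s,a)=f_i(s),\qquad R(s,a)=r_i(s),\qquad i=\iota\big(a,(\mathbb I\{g_j(s)\ge\theta_j\})_{j\le q}\big). \tag{1}$$

Different pieces need not agree where they meet. The learner knows $S$, $A$, $\gamma$ and an accuracy $0<\varepsilon<1$. It observes only the states and rewards of one trajectory.

A *word* is a finite sequence $w=(i_1,\dots,i_t)$ of piece indices. We write $|w|=t$ and $f_w=f_{i_t}\circ\dots\circ f_{i_1}$. The empty word gives the identity.

Let $V$ be the optimal value function and $Q(s,a)=R(s,a)+\gamma V(F(s,a))$. Let $J_t=\sum_{k\ge t}\gamma^{k-t}R(s_k,a_k)$ be the return actually collected from time $t$.

**Definition 1** *(Policy-mistake count)* [3, 4]

$$\mathrm{PMC}_T(\varepsilon)=\sum_{t<T}\mathbb I\{J_t<V(s_t)-\varepsilon\},\qquad \mathrm{PMC}(\varepsilon)=\lim_{T\to\infty}\mathrm{PMC}_T(\varepsilon).$$

## 3 Trees for the storage of returns

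Put $\tau=\varepsilon(1-\gamma)/6$, and let $H$ be the least positive integer with $\gamma^H/(1-\gamma)\le\tau$. A *plan* is an element of $A^H$, so there are $B=K^H$ plans. Let $G(s,u)$ be the discounted $H$-step return of plan $u$ from $s$. To *test* $u$ at $s$ is to execute it and observe $G(s,u)$.

For a word $w=(i_1,\dots,i_H)$, define

$$\Psi_w(s)=\sum_{h=1}^H\gamma^{h-1}r_{i_h}\big(f_{(i_1,\dots,i_{h-1})}(s)\big).$$

The *lookahead signs* of $s$ are the bits $\mathbb I\{g_j(f_w(s))\ge\theta_j\}$ with $j\le q$ and $|w|<H$. By induction in (1), they determine the word $w(u)$ of pieces used by each plan $u$, and

$$G(s,u)=\Psi_{w(u)}(s). \tag{2}$$

Call step $t$ *safe* if $a_t$ is the first action of a plan $u$ with $G(s_t,u)\ge\max_{u'}G(s_t,u')-2\tau$.

**Lemma 1** *If steps $t,\dots,t+H-1$ are safe, then $J_t\ge V(s_t)-\varepsilon$.*

Our first algorithm stores tested returns in a partition of $S$ into $N_\delta$ cells of diameter at most $\delta$. For a box in $\mathbb R^D$, these can be the leaves of a kd-tree with midpoint splits, and $N_\delta=O(\delta^{-D})$.

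Our second algorithm allows oblique splits. A *forecast tree* is a finite binary tree whose inner nodes check inequalities $z\cdot(s,1)\ge0$ with $z\in\mathbb Z^{D+1}$. Each leaf carries either "unknown" or a vector of integer multiples of $\tau$, indexed by plans.

Encode a tree by listing its nodes in preorder, using self-delimiting binary integers and one bit for an unknown leaf. Its *size* is the code length. The code is prefix-free, so at most $2^\ell$ trees have size at most $\ell$. A tree is *sound* if, at every $s\in S$, it answers either "unknown" or a vector within $\tau$ of $G(s,\cdot)$ in every coordinate.

## 4 Data-based algorithms for discontinuous systems

We use one of the following two assumptions.

**Assumption 1** *(Contracting pieces)* $S$ is a compact metric space of diameter at most one. Each $f_i:S\to S$ is $\beta$-Lipschitz with $0<\beta<1$. The functions $r_i$ and $g_j:S\to[-1,1]$ are $\alpha$-Lipschitz with $\alpha\ge1$, and $\theta\in[-1,1]^q$.

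**Assumption 2** *(Affine pieces)* $S\subset[-1,1]^D$ and $F(S\times A)\subset S$. For $x\in\mathbb R^D$,

$$f_i(x)=\lambda M_ix+b_i,\qquad g_j(x)=c_j\cdot x,$$

where $\lambda\in[1/2,2]$ is a common gain. Each $r_i:\mathbb R^D\to[0,1]$ is $\alpha$-Lipschitz.

### 4.1 Data set and greedy policy

Algorithm 1 tests each plan at most once in each cell. It also draws small random preferences $\xi_a$ at the start. These place its own decision boundaries in general position.

```
Algorithm 1  Control of contracting pieces
Require: γ, ε, a partition of S into cells of diameter ≤ δ
1: draw ξ_a, a ∈ A, independently and uniformly from [0, τ]
2: loop
3:    find the cell c of the current state
4:    if some plan u has no stored return in c then
5:       test u and store its return as Ĝ(c,u)
6:    else (greedy step)
7:       apply an action a maximizing
            ξ_a + max{ Ĝ(c,u) : u starts with a }
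```

### 4.2 Contact event

Stored returns can be badly wrong in a cell cut by a discontinuity. We will show that the greedy trajectory eventually leaves all such cells. Assumption 1 is in force in this subsection.

**Definition 2** *(Switching rule and contact)* A *switching rule with parameters $\nu$ and $L\ge2$* consists of

- families $\Phi_1,\dots,\Phi_\nu$ of $L$-Lipschitz real functions on $S$, with $\sum_j|\Phi_j|\le L$;
- a random vector $\vartheta\in[-1,1]^\nu$, each coordinate of which has density at most $L$;
- a fixed map $\chi$ from the sign patterns $(\mathbb I\{\varphi(x)\ge\vartheta_j\})_{j,\ \varphi\in\Phi_j}$ to piece indices.

A state $x$ is an *$\eta$-contact* if $|\varphi(x)-\vartheta_j|\le\eta$ for some $j$ and $\varphi\in\Phi_j$. A sequence $x_{t+1}=f_{i_t}(x_t)$ *$\eta$-follows* the rule if $i_t$ is the index prescribed by $\chi$ whenever $x_t$ is not an $\eta$-contact.

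Fix a point $o\in S$. The next lemma says that no sequence of pieces, even one chosen with knowledge of $\vartheta$, produces frequent close contacts.

**Lemma 2** *Let $0<\rho\le1$. There is an integer $n_1\le C(m,\beta,\nu,\rho)\ln L$ for which the following holds with probability at least $1-1/L$. Every word of length $n\ge n_1$ has fewer than $\rho n$ nonempty prefixes $v$ such that $f_v(o)$ is a $\beta^{n_1}$-contact.*

For sequences that follow the rule, contacts then stop altogether.

**Lemma 3** *There is an integer $n_2\le C(m,\beta,\nu)\ln L$ for which the following holds with probability at least $1-2/L$. No sequence that $\beta^{n_2}$-follows the rule has a $\beta^{n_2}$-contact at a time $t\ge n_2$.*

### 4.3 Affine pieces without stability

Under Assumption 2, close approaches to a threshold may recur forever. Typically, however, they are sparse.

**Definition 3** *(Sparse contacts)* Let $\kappa\ge1$. Contacts are *$\kappa$-sparse* if, for all $n\ge1$, $x\in\mathbb R^D$ and $j\le q$, at most $D$ lengths $t\in\{0,\dots,n\}$ admit a word $w$ with

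$$|w|=t,\qquad |g_j(f_w(x))-\theta_j|\le e^{-\kappa n}.$$

**Lemma 4** *Fix arbitrary $M_i,b_i,c_j$. Let $\lambda\in[1/2,2]$ and $\theta_1,\dots,\theta_q$ be independent, with densities at most $1/\sigma$, where $0<\sigma\le1$. Contacts fail to be $\kappa$-sparse with probability at most $Ce^{-\kappa/C}/\sigma$, where $C=C(D,m,q)$.*

In the remaining statements under Assumption 2, constants may depend on $D,m,q,K,\alpha,\gamma,\varepsilon$ and a bound on the entries of $M_i,b_i,c_j,\theta_j$. They do not depend on $\kappa$ or the initial state.

**Lemma 5** *There is a constant $C_0\ge1$ with the following property. If contacts are $\kappa$-sparse, then for every $n\ge1$ some sound tree of size at most $C_0\kappa n$ answers "unknown" on at most $DqH$ of any $n$ consecutive states of any trajectory.*

Algorithm 2 consults larger trees only when smaller ones abstain. Larger trees need more frequent tests, but they are consulted less often.

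```
Algorithm 2  Control of affine pieces
Require: γ, ε
 1: for epoch k = 0, 1, 2, ... do
 2:    N ← B·4^k
 3:    at each level ℓ = 1, 2, 4, ..., 2^k, give weight 1
          to every tree of size ≤ ℓ
 4:    for each of N rounds, with current state s, do
 5:       for ℓ = 1, 2, 4, ..., 2^k do
 6:          if trees answering "unknown" at s hold at least
                half of the weight of level ℓ then
 7:             multiply their weights by exp(−ℓ²/N)    (a pass)
 8:          else                          (level ℓ takes the round)
 9:             y_u ← weighted median of the other trees' answers,
                   for each plan u
10:             with probability ℓ/2^k: test a uniform plan u and
                   delete from level ℓ each tree whose numerical
                   answer for (s,u) is wrong by more than τ
11:             otherwise: apply the first action of a plan
                   maximizing y_u
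12:             end the round
13:       if every level passed, apply any action
```

**Lemma 6** *Consider epoch $k$ and let $\omega\ge1$. Suppose each level $\ell$ contains a sound tree that answers "unknown" on at most $\omega N/\ell$ of any $NH$ consecutive states. Then, for $z\ge0$, with probability at least $1-2(k+1)e^{-z}$, the number of rounds that are tests or unsafe steps is at most*

$$B2^k\big(56\,\omega(k+1)+5z\big).$$

### 4.4 Main theorems

**Theorem 1** *Let Assumption 1 hold, with arbitrary fixed pieces, switching functions and table. Draw $\theta$ once, each coordinate having density at most $1/\sigma$, where $0<\sigma\le1$. There is $C=C(m,q,K,\alpha,\beta,\gamma)$ such that, for $0<p\le1/2$, the following holds with probability at least $1-p$ over $\theta$ and $\xi$. For every initial state and every $\delta\le(\varepsilon p\sigma)^C$, Algorithm 1 satisfies*

$$\mathrm{PMC}(\varepsilon)\le C\,N_\delta K^H\ln\frac1{\varepsilon p\sigma}.$$

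*In particular, for almost every $\theta$, almost surely, $\mathrm{PMC}(\varepsilon)$ is bounded uniformly over initial states for each sufficiently small $\delta$.*

Since $H=O(\ln(2/\varepsilon))$, the choice $\delta=(\varepsilon p\sigma)^C$ gives a bound polynomial in $1/\varepsilon$, $1/p$ and $1/\sigma$ on a box of fixed dimension. The degree depends on the system constants and can be large. As in [4], the algorithm does not use these constants, but they determine how small $\delta$ must be.

**Theorem 2** *Let Assumption 2 hold with $\kappa$-sparse contacts, and let $0<p<1$. From any initial state, with probability at least $1-p$, Algorithm 2 satisfies*

$$\mathrm{PMC}_T(\varepsilon)\le C\sqrt T\,\Big(\kappa\ln T+\ln\frac1p\Big)\qquad\text{for all }T\ge2.$$

*For every choice of $M_i,b_i,c_j$, a finite $\kappa$ exists for almost every $(\lambda,\theta)$.*

By Lemma 4, a perturbation of size $\sigma$ gives $\kappa=O(\ln(2/(p\sigma)))$ with probability $1-p$.

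**Theorem 3** *Let $\varepsilon<1/2$. The following hold for every online algorithm, randomized or not.*

*(a) There is a family of systems satisfying Assumption 2 with $\lambda=1$, and Assumption 1 except that $\beta=1$, on which $\liminf_T\mathrm{PMC}_T(\varepsilon)/T\ge1/2$ almost surely, for almost every threshold in $(-1,1)$ and a fixed initial state.*

*(b) For every $\lambda\in[1/2,1)$, the same lower bound holds on some system with threshold zero that satisfies both assumptions with $\beta=\lambda$.*

*(c) There are a planar family satisfying Assumption 2 and a nonempty open set of $(\lambda,\theta)$ with the following property. For almost every point of that set, from an initial state depending only on $\lambda$,*

$$\limsup_{T\to\infty}\frac{\mathrm{PMC}_T(\varepsilon)}{\sqrt T/\ln T}=\infty\qquad\text{almost surely.}$$

## 5 Theoretical proof

We first reduce mistakes to unsafe steps.

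*Proof (Lemma 1)* Rewards are nonnegative and $V(s)\le\max_uG(s,u)+\tau$. Hence a safe step has $V(s_t)-Q(s_t,a_t)\le3\tau$. Moreover,

$$V(s_t)-J_t=V(s_t)-Q(s_t,a_t)+\gamma\big(V(s_{t+1})-J_{t+1}\big).$$

Iterating $H$ times gives $V(s_t)-J_t\le(3\tau+\gamma^H)/(1-\gamma)\le\varepsilon/2+\tau\le\varepsilon$. □

Next we treat contracting pieces. A contraction forgets its initial state, so the last $k$ letters before a close contact reveal order $k$ digits of a threshold. Frequent contacts would therefore use up a fixed amount of entropy per letter at each of many scales. Only $\ln m$ is available.

We write $\varphi[v]=\varphi(f_v(o))$ and $\zeta=\ln(1/\beta)$. Shannon entropy and mutual information are denoted by $\mathrm{Ent}$ and $I$, in natural units [23].

*Proof (Lemma 2)* Choose a positive integer $k_0\le C\ln L$ such that, for all $k\ge k_0$,

$$\frac\rho2\big(\zeta k-\ln(5L^4)\big)-\ln2\ge\frac{\rho\zeta k}4,\qquad \ln(2\beta^{-k}+2)\le2\zeta k. \tag{3}$$

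Put

$$\Delta=\Big\lceil\frac{16\nu}\rho\Big\rceil,\qquad k_i=\Delta^ik_0,\qquad i_*=\Big\lfloor\frac{8\ln m}{\rho\zeta}\Big\rfloor+1,\qquad n_1=\Big\lceil\frac{2k_{i_*}}\rho\Big\rceil.$$

Suppose the conclusion fails with probability greater than $1/L$, and condition on its failure. Each $\vartheta_j$ now has density at most $L^2$.

Let $W$ be the first violating word in a fixed enumeration of all words, and put $n=|W|$. Repeat $W$ periodically and start reading at a uniformly random position. This gives a sequence $X_1,X_2,\dots$ that is stationary conditionally on $\vartheta$. Write $X^k=(X_1,\dots,X_k)$. Let $\vartheta^{(k)}$ be $\vartheta$ with each coordinate rounded down to a multiple of $\beta^k$.

Fix $k_0\le k\le k_{i_*}$ and consider the event

$$\mathcal E=\big\{|\varphi[X^k]-\vartheta_j^{(k)}|\le2L\beta^k\text{ for some }j\text{ and }\varphi\in\Phi_j\big\}.$$

At least $\rho n-k\ge\rho n/2$ prefixes of $W$ give contacts and have length at least $k$. If $X^k$ consists of the last $k$ letters of such a prefix $v$, then $|\varphi[X^k]-\varphi[v]|\le L\beta^k$ for every $\varphi$. The contact and the rounding each add at most $\beta^k$. Thus $\mathcal E$ has probability $P\ge\rho/2$.

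If $X^k$ and $\vartheta^{(k)}$ were independent with the same marginals, $\mathcal E$ would have probability

$$P'\le L\cdot L^2\cdot(4L+1)\beta^k\le5L^4\beta^k.$$

The data-processing inequality and (3) give

$$I(X^k;\vartheta^{(k)})\ge P\ln\frac1{P'}-\ln2\ge\frac{\rho\zeta k}4. \tag{4}$$

Counting the values of $\vartheta^{(k)}$ also gives $\mathrm{Ent}(\vartheta^{(k)})\le2\nu\zeta k$.

Set $h_i=\mathrm{Ent}(X^{k_i}\mid\vartheta^{(k_i)})/k_i$. Splitting $X^{k_{i+1}}$ into $\Delta$ blocks and using conditional stationarity,

$$\mathrm{Ent}(X^{k_{i+1}})\le\mathrm{Ent}(X^{k_{i+1}}\mid\vartheta^{(k_i)})+\mathrm{Ent}(\vartheta^{(k_i)})\le k_{i+1}h_i+2\nu\zeta k_i.$$

Subtract (4) at $k=k_{i+1}$ and divide by $k_{i+1}$. For $i<i_*$, this yields

$$h_{i+1}\le h_i+\frac{2\nu\zeta}\Delta-\frac{\rho\zeta}4\le h_i-\frac{\rho\zeta}8.$$

Since $h_0\le\ln m$, we obtain $h_{i_*}<0$, a contradiction. □

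*Proof (Lemma 3)* Apply Lemma 2 with $\rho=\min\{1,\zeta/(2\ln m)\}$, so that $m^\rho\le\beta^{-1/2}$. Put $\eta=\beta^{n_1}/4$, and let $k$ be the least positive integer with $L\beta^k\le\eta$. We choose $n_2\ge\max\{n_1,k\}$ below. Let $\Gamma$ be an $\eta$-net of $[-1,1]^\nu$ in the maximum norm, with $|\Gamma|\le(3/\eta)^\nu$.

For $\bar\vartheta\in\Gamma$, call a word $v$ *free* if $|v|<k$, or if $|\varphi[v]-\bar\vartheta_j|\le3\eta$ for some $j$ and $\varphi\in\Phi_j$. Call a word of length $n_2$ *admissible* for $\bar\vartheta$ if

1. each proper prefix $v$ that is not free is followed by the letter $\chi\big((\mathbb I\{\varphi[v]\ge\bar\vartheta_j\})_{j,\varphi}\big)$;
2. at most $k+\rho n_2$ proper prefixes are free.

An admissible word can be reconstructed from the ordered list of letters following its free prefixes. Hence each $\bar\vartheta$ has at most $m^{k+\rho n_2}\le m^k\beta^{-n_2/2}$ admissible words.

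Let $E$ be the union of the closed intervals of radius $2L\beta^{n_2}$ centered at $\varphi[w]$, over all $\varphi$, all $\bar\vartheta\in\Gamma$ and all admissible $w$. This set does not depend on $\vartheta$, so

$$\Pr(\vartheta_j\in E\text{ for some }j)\le\nu L|E|\le4\nu L^3(3/\eta)^\nu m^k\beta^{n_2/2}.$$

Both $k$ and $\ln(1/\eta)$ are $O(\ln L)$. We can therefore make this probability at most $1/L$ with $n_2\le C\ln L$.

Assume now that the conclusion of Lemma 2 holds and that no $\vartheta_j$ lies in $E$. Suppose a sequence $\beta^{n_2}$-follows the rule and has a $\beta^{n_2}$-contact at time $t\ge n_2$. After discarding initial terms, we may take $t=n_2$. Let $w$ be its word, and choose $\bar\vartheta\in\Gamma$ within $\eta$ of $\vartheta$.

For the prefix $v$ of length $h\ge k$, we have $|\varphi[v]-\varphi(x_h)|\le\eta$. If $v$ is not free, then each $\varphi(x_h)-\vartheta_j$ has the sign of $\varphi[v]-\bar\vartheta_j$ and has modulus greater than $\eta\ge\beta^{n_2}$. This gives condition 1. If $v$ is free, then $f_v(o)$ is a $4\eta$-contact. As $4\eta=\beta^{n_1}$, Lemma 2 gives condition 2.

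Thus $w$ is admissible. The contact at time $n_2$ gives $|\varphi[w]-\vartheta_j|\le(L+1)\beta^{n_2}$ for some $j$ and $\varphi\in\Phi_j$. Hence $\vartheta_j\in E$, a contradiction. □

*Proof (Theorem 1)* We construct a switching rule with $\nu=q+K(K-1)$ families.

- For each $j\le q$, take the functions $g_j\circ f_w$ with $|w|<H$, and the threshold $\theta_j$.
- For each ordered pair $a\ne a'$, take the functions $\Psi_w-\Psi_{w'}$ with $|w|=|w'|=H$, and the threshold $\xi_{a'}-\xi_a$.

Each $\Psi_w$ is $\alpha H$-Lipschitz, and $\xi_{a'}-\xi_a$ has density at most $1/\tau$. We may therefore take

$$L=\max\{2\alpha H,\ qm^H+K^2m^{2H},\ 1/\sigma,\ 1/\tau,\ 2/p\},$$

for which $\ln L\le C\ln(1/(\varepsilon p\sigma))$.

Let $\pi(s)$ maximize $\xi_a+\max\{G(s,u):u\text{ starts with }a\}$. Playing $\pi(s)$ is safe, since $0\le\xi_a\le\tau$. Away from contacts, the maximizer is unique. By (2), the signs of the first families determine the words $w(u)$, and those of the second families then determine $\pi(s)$. Hence the piece used by $\pi(s)$ is a function $\chi$ of the sign pattern, and $\chi$ does not depend on $\theta$ or $\xi$. On patterns that identify no unique action, define $\chi$ arbitrarily.

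Work on the event of Lemma 3, which has probability at least $1-p$. Put $\eta=\beta^{n_2}$. For large enough $C$, the hypothesis on $\delta$ implies $L\delta\le\eta$.

Consider a greedy step at a state $s$ that is not an $\eta$-contact. Every state in its cell $c$ has the same lookahead signs. By (2),

$$|\hat G(c,u)-G(s,u)|\le\alpha H\delta\le\eta/2\qquad\text{for all }u.$$

Every comparison between plans with different first actions, preferences included, has margin greater than $\eta$. So the algorithm plays $\pi(s)$.

Consequently, each run of consecutive greedy steps $\eta$-follows the rule, and only its first $n_2$ steps can be unsafe. There are at most $N_\delta B$ tests. All unsafe steps therefore lie in at most $N_\delta B+1$ time intervals of length $H+n_2$. Lemma 1 gives

$$\mathrm{PMC}(\varepsilon)\le(N_\delta B+1)(2H+n_2),$$

which is the stated bound. The event used depends neither on $\delta$ nor on the initial state. For the last assertion, take $\theta$ uniform on $[-1,1]^q$, let $p\to0$ and apply Fubini's theorem. □

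We now turn to affine pieces.

*Proof (Lemma 4)* A violation at depth $n$ involves an index $j$ and words $w_0,\dots,w_D$ of lengths $t_0<\dots<t_D\le n$. There are at most $q(2m)^{n(D+1)}$ such configurations. Fix one.

Write $f_w(x)=\lambda^{|w|}M_wx+b_w(\lambda)$. The $D+1$ row vectors $c_j^{\mathsf T}M_{w_l}$ are linearly dependent. Choose $z$, independently of $\lambda$ and $\theta$, with $\|z\|_\infty=1$ and $\sum_lz_lc_j^{\mathsf T}M_{w_l}=0$. Put $P(y)=\sum_lz_ly^{t_l}$. Then

$$\sum_lz_l\lambda^{-t_l}\big(g_j(f_{w_l}(x))-\theta_j\big)=Y(\lambda)-\theta_jP(1/\lambda),$$

where $Y$ depends neither on $x$ nor on $\theta$. A violation, at any $x$, therefore implies

$$|Y(\lambda)-\theta_jP(1/\lambda)|\le(D+1)2^ne^{-\kappa n}.$$

So either $|P(1/\lambda)|\le e^{-\kappa n/2}$, or $\theta_j$ lies in an interval determined by $\lambda$ of length at most $2(D+1)2^ne^{-\kappa n/2}$.

The density of $1/\lambda$ is at most $4/\sigma$. Using estimate (6) of the Appendix for the first alternative, the two together have probability at most $\sigma^{-1}\exp(C'n-\kappa n/C')$, where $C'=C'(D)$. Summing over configurations and over $n\ge1$ proves the claim when $\kappa$ exceeds a constant. Enlarging $C$ covers the remaining $\kappa$. □

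*Proof (Lemma 5)* Put $\eta=e^{-\kappa(n+H)}$ and $Z=\lceil(2D+3)/\eta\rceil$. For each affine function $\psi=g_j\circ f_w-\theta_j$ with $|w|<H$, round the coefficients of $Z\psi$ to an integer vector $z$. Then $|z\cdot(s,1)-Z\psi(s)|\le D+1$ on $S$.

The tree processes these functions in turn. If $z\cdot(s,1)\ge D+2$, then $\psi(s)>0$. If $z\cdot(s,1)\le-D-2$, then $\psi(s)<0$. Otherwise $|\psi(s)|\le\eta$, and the tree answers "unknown".

On a branch where all signs are determined, (2) applies. Continue with dyadic coordinate splits until each $\Psi_w$ varies by at most $\tau/2$ on each cube. Label a leaf reached by some $s^\circ\in S$ with $G(s^\circ,\cdot)$, rounded to the nearest multiples of $\tau$. Label the other leaves with zero. This tree is sound. Its number of nodes is bounded independently of $n$ and $\kappa$, and its integers have $O(\kappa n)$ digits.

Finally, consider states $s_t,\dots,s_{t+n-1}$. An unknown answer at $s_{t+i}$ gives an index $j$ and a word $w$ of length $i+h$, with $0\le h<H$, such that $|g_j(f_w(s_t))-\theta_j|\le\eta$. Sparsity at depth $n+H$ allows at most $Dq$ such lengths. Each length accounts for at most $H$ values of $i$. □

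*Proof (Lemma 6)* Call a forecast *wrong* if $|y_u-G(s,u)|>\tau$ for some $u$, and call a test of such a plan *successful*. A step in line 11 is safe unless the forecast is wrong. Let $P_\ell$ and $X_\ell$ count the passes and successful tests of level $\ell$, and put $\eta=\ell^2/N\le1$.

A pass multiplies the total weight of the level by at most $1-(1-e^{-\eta})/2\le e^{-\eta/4}$. A successful test deletes all trees on one side of the median, so it multiplies the total weight by at most $3/4\le e^{-1/4}$. The initial total is at most $2^\ell$. The sound tree in the hypothesis is never deleted and keeps weight at least $e^{-\omega\ell}$, since an epoch has at most $NH$ steps. Hence $\eta P_\ell+X_\ell\le8\omega\ell$, and

$$P_\ell\le8\omega N/\ell,\qquad X_\ell\le8\omega\ell. \tag{5}$$

For adapted indicators $Y_t$ with conditional means $p_t$, both $\exp\sum_t(Y_t-2p_t)$ and $\exp\sum_t(p_t/2-Y_t)$ have expectation at most one. By Markov's inequality, each of

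$$\sum_tY_t\le2\sum_tp_t+z,\qquad \sum_tp_t\le2\sum_tY_t+2z$$

fails with probability at most $e^{-z}$. At each level, apply the first inequality to tests and the second to successful tests.

Put $U=B2^k=N/2^k$. By (5) at the preceding level, level $\ell$ takes at most $16\omega N/\ell$ rounds; for $\ell=1$ this is immediate. Its test probabilities thus sum to at most $16\omega U$, and it makes at most $32\omega U+z$ tests.

A wrong forecast leads to a successful test with probability at least $\ell/U$. So level $\ell$ makes at most

$$(U/\ell)(2X_\ell+2z)\le16\omega U+2zU/\ell$$

wrong forecasts. Finally, at most $P_{2^k}\le8\omega U$ rounds are passed by every level. Summing over the $k+1\le U$ levels gives the result. □

*Proof (Theorem 2)* We verify the hypothesis of Lemma 6 with $\omega=4DqH^2C_0\kappa$. If $\ell<C_0\kappa$, the one-leaf unknown tree suffices. Otherwise, apply Lemma 5 with $n=\lfloor\ell/(C_0\kappa)\rfloor$. Since $\ell/(2C_0\kappa)\le n\le N$, the number of unknown answers in $NH$ steps is at most

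$$DqH\lceil NH/n\rceil\le\omega N/\ell.$$

Use $z=\ln(4(k+1)^3/p)$ in epoch $k$. The failure probabilities sum to less than $p$. The first $T+H$ steps meet only epochs with $2^k\le2\sqrt{T+H}$. Each counted round has at most $H$ steps, and by Lemma 1 each unsafe step accounts for at most $H$ mistakes. Summing the bound of Lemma 6 over these epochs proves the first assertion. The second follows from Lemma 4 by letting $\kappa\to\infty$. □

## 6 Examples

The following examples prove the three parts of Theorem 3. In each, $A=\{0,1\}$ and the transition does not depend on the action. An action that loses at least $1/2$ in immediate reward is therefore a policy mistake.

### 6.1 Bisection

Let $S=\{(x,y):y\ge0,\ |x|+2y\le1\}$, with the norm $(|x|+2|y|)/2$. The maps

$$f_\pm(x,y)=(x\pm y,\ y/2)$$

send $S$ into itself and are 1-Lipschitz. The system uses $f_-$ if $x\ge\theta$ and $f_+$ otherwise. The reward is one if $a=\mathbb I\{x\ge\theta\}$ and zero otherwise.

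Start at $(0,1/2)$ and draw $\theta$ uniformly from $(-1,1)$. By induction, given the history at time $t$, the threshold is uniform between $x_t-2y_t$ and $x_t+2y_t$. The rewards of any learner are therefore independent fair bits. The strong law of large numbers and Fubini's theorem prove (a).

### 6.2 Contracting bisection

Let $S=\{(x,y,z):y\ge0,\ |x|+2y\le z\le1\}$, with the norm $\max\{|x|+2|y|,|z|\}/2$. Take

$$f_\pm(x,y,z)=\lambda(x\pm y,\ y/2,\ z),\qquad g(x,y,z)=(x-\psi z)/2,$$

with threshold zero and unknown slope $\psi\in(-1,1)$. Pieces and rewards are selected by the sign of $g$ as before. Both maps are $\lambda$-Lipschitz.

From $(0,1/2,1)$, the state at time $t$ is $\lambda^t(x_t,y_t,1)$, where $(x_t,y_t)$ is the orbit of Sect. 6.1 with threshold $\psi$. The same argument gives the linear bound for almost every $\psi$. This proves (b).

### 6.3 An expanding tape

Let $S=[-1,1]^2$, with coordinates $(x,z)$, and let $|\lambda-1|<0.01$. Four thresholds on $z$, within $0.01$ of $-0.3,-0.1,0.1,0.3$, bound three consecutive intervals $I_{-1},I_0,I_1$. Put

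$$F((x,z),a)=(0.6\lambda x+0.3i,\ 5\lambda z-i)\qquad\text{if }z\in I_i,$$

and $F=(0,0)$ elsewhere. This maps $S$ into itself. A fifth threshold $\theta_5\in(0,1/2)$ acts on $x$. Action 0 earns $1/2$. Action 1 earns one if $z\in I_0$ and $x\ge\theta_5$, and zero otherwise. Call a time with $z\in I_0$ an *offer* at the point $x$, which action 1 *accepts*.

*The initial state.* The map $z\mapsto(z+i)/(5\lambda)$ sends $[-0.4,0.4]$ into $I_i$. Hence any sequence of digits $i_t\in\{-1,0,1\}$ is followed from

$$x_0=0,\qquad z_0=\sum_{t\ge0}i_t(5\lambda)^{-t-1}.$$

Put $\varrho=0.6\lambda$, and let $X$ be the interval $|x|\le0.3/(1-\varrho)$. It contains $[0,1/2]$. Since $\varrho>1/2$, it is covered by its two images under $x\mapsto\varrho x\pm0.3$. So $n$ suitable digits $\pm1$ bring any $x$ within $2\varrho^n$ of any target in $[0,1/2]$.

We choose the digits in phases. In phase $k$, for $j=1,\dots,N_k$, steer $x$ to within $1/(8N_k)$ of $j/(2N_k)$ and then use the digit 0. The offers of a phase are increasing, and they cut $(0,1/2)$ into intervals of length at most $1/N_k$. With $n_k=1+\sum_{i<k}N_i$, choose $N_k$ so large that $n_k/\sqrt{\ln N_k}\le2^{-k}$. Phase $k$ then ends at a time $T_k$ with

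$$N_k\le T_k\le CN_k\ln N_k.$$

*The mistakes.* Fix $\lambda$, the first four thresholds and the learner's random seed. We ignore the countably many values of $\theta_5$ that equal an offer point. The offers before phase $k$ cut $(0,1/2)$ into at most $n_k$ open intervals. Fix one of them, $(y_0,y_{n+1})$, and let $y_1<\dots<y_n$ be the offers of phase $k$ inside it. The history before these offers is the same for all $\theta_5$ in the interval.

Let $\mathcal A\subset\{1,\dots,n\}$ index the offers accepted when $y_n<\theta_5<y_{n+1}$. For $0\le i\le n$, let $i^+$ be the least element of $\mathcal A\cup\{n+1\}$ greater than $i$. If $y_i<\theta_5<y_{i+1}$, the learner treats all offers before $i^+$ in the same way, because a rejection reveals nothing. It therefore makes at least

$$|\mathcal A\cap\{1,\dots,i\}|+(i^+-i-1)$$

mistakes. The first summand determines $i^+$, and the second then determines $i$. Hence, for an integer $M$, at most $M^2$ values of $i$ give fewer than $M$ mistakes.

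Take $M_k=\lfloor\sqrt{N_k}/(\ln N_k)^{1/4}\rfloor$. The set of $\theta_5$ with fewer than $M_k$ mistakes in phase $k$ has measure at most $n_kM_k^2/N_k\le2^{-k}$. By the Borel–Cantelli lemma, for almost every $\theta_5$ and all large $k$,

$$\frac{\mathrm{PMC}_{T_k}(\varepsilon)\ln T_k}{\sqrt{T_k}}\ge c\,(\ln N_k)^{1/4}$$

with a constant $c>0$. Fubini's theorem over the seed and the other parameters proves (c). □

## 7 Conclusion

Continuity is not necessary for the PAC principle in deterministic control. With contracting pieces and once-perturbed thresholds, a table of stored returns at a fine enough resolution gives finitely many mistakes with high probability. With affine pieces and typical gain and thresholds, the optimal mistake exponent over systems and initial states is $1/2$. Without these hypotheses, a constant fraction of all steps can be mistakes.

Several limitations remain. Theorem 1 has a large exponent. Algorithm 2 maintains $\exp(O(\sqrt T))$ trees, so Theorem 2 concerns the use of data and not running time. Pieces that are both nonlinear and unstable, including the cart–pole of [4], are covered by neither theorem. Whether the square-root law extends to typical piecewise polynomial systems is left open.

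## Appendix

We prove the estimate used in Lemma 4. It is an elementary substitute for the Turán–Nazarov inequality [24]. Let $P(y)=\sum_{l=0}^Dz_ly^{t_l}$, with integers $0\le t_0<\dots<t_D\le n$ and $\|z\|_\infty=1$. For $\eta>0$,

$$\big|\{y\in[1/2,2]:|P(y)|\le\eta\}\big|\le2Dh,\qquad h=\big((D+1)!\,2^{(2D+1)n}\eta\big)^{\frac2{D(D+1)}}. \tag{6}$$

Suppose the set contains points $y_0<\dots<y_D$ at mutual distances greater than $h$. The determinant of $W=(y_i^{t_l})$ equals $\prod_{i<i'}(y_{i'}-y_i)$ times a Schur polynomial. The latter is nonzero, has nonnegative integer coefficients and has degree at most $(D+1)n$ [25, Chap. I]. Hence

$$\det W>h^{D(D+1)/2}\,2^{-(D+1)n}=(D+1)!\,2^{Dn}\eta.$$

On the other hand, $\|Wz\|_\infty\le\eta$. Cramer's rule, applied to a coordinate with $|z_l|=1$, gives $\det W\le(D+1)!\,2^{Dn}\eta$, a contradiction. So a maximal subset with mutual distances greater than $h$ has at most $D$ points, and (6) follows.
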